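\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erfinv}{erfinv}

\title{The best support feedback for convex compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowledge about the support of a sparse vector lowers the number $m$ of Gaussian equations needed to recover it. Stojnic computed the gain for two kinds of such ``feedback'' and two variants of $\ell_1$ minimization. We determine the largest gain that any support feedback and any convex program can give. The key is an extremal theorem. Suppose that a convex objective, chosen independently of the matrix, recovers with probability at least $1/2$ each vector whose support lies in a given family of $\binom Nk$ sets of size $k$. Then, in any ambient dimension, $m$ is at least the Donoho--Tanner number for $k$-sparse vectors in $\R^N$, up to an error of the order of its square root. Consequently, throughout the linear regime, the best feedback of a given rate that depends only on the support is a superset of the support, and the best convex program is $\ell_1$ minimization on that superset. We also treat nonconvex decoders that use $o(m)$ matrix--vector products. For every family $\F$ with $(\log|\F|)/k$ large, and under small noise, their threshold for approximate recovery is $2\log|\F|$ to leading order.
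\end{abstract}

\noindent{\bf Index Terms:} compressed sensing; convex optimization; support feedback; structured sparsity.

\section{Introduction}

Let $A$ be an $m\times n$ matrix with independent standard normal entries, and let $x\in\R^n$ have $k$ nonzero entries. The task is to find $x$ from $A$ and $y=Ax$. The usual method is
\begin{equation}\label{l1}
\min\|z\|_1\quad\text{subject to}\quad Az=y .
\end{equation}
In the \emph{linear regime}, $k/n\to\beta\in(0,1)$ and $m/n\to\alpha$. A probability is \emph{overwhelming} if it is $1-e^{-\Omega(n)}$. For a standard normal $g$ put
\[
\Gamma(\tau)=\E(|g|-\tau)_+^2,\qquad
\psi(p)=\inf_{\tau\ge0}\big\{p(1+\tau^2)+(1-p)\Gamma(\tau)\big\}.
\]
Logarithms are natural, $h(p)=-p\log p-(1-p)\log(1-p)$, and $\|\cdot\|$ is the Euclidean or operator norm. The performance of \eqref{l1} is known exactly.

\begin{theorem}[Weak threshold \cite{Don,St09,ALMT}]\label{DT}
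Fix a support and a sign pattern. If $\alpha>\psi(\beta)$, then with overwhelming probability \eqref{l1} recovers all vectors with that support and those signs. If $\alpha<\psi(\beta)$, then with overwhelming probability it recovers none of them.
\end{theorem}

Stojnic \cite{St13} proposed to move this threshold with feedback about the support. He found the exact thresholds of two modifications of \eqref{l1}. In the first, part of the support is revealed, as in \cite{VL}. In the second, part of it is hidden in a revealed set of size $k$. This leaves a design question. Which feedback should one ask for, and which program should use it? Feedback could consist of parity checks, or of a block or tree structure, and the objective could be any convex function adapted to it.

We answer this question by solving an extremal problem. Any support information confines the support to a family $\F$ of $k$-sets. Theorem~\ref{main} says that if $|\F|\ge\binom Nk$ and a fixed convex objective recovers each vector with support in $\F$ with probability at least $1/2$, then
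\begin{equation}\label{KK}
\sqrt m\ \ge\ \sqrt{N\psi(k/N)}-18 .
\end{equation}
Apart from the additive constant, \eqref{l1} attains this for the family of all $k$-subsets of $N$ coordinates. So, as in the Kruskal--Katona theorem, the complete family is extremal: no sparsity model is easier for convex programming than plain sparsity with the same number of supports. Theorem~\ref{feedback} deduces the exact tradeoff between equations and feedback in the linear regime, for feedback that depends only on the support.

The discussion in \cite{St13} also considers iterative algorithms that generate feedback themselves. These are not single convex programs. Theorem~\ref{query} treats all decoders that make few products with $A$ and $A^T$, when $\log|\F|\gg k$ and the equations carry a little noise. It shows that $2\log|\F|$ equations are then necessary and sufficient, to leading order, for every family.

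Optimal weights for weighted $\ell_1$ minimization over a given partition are studied in \cite{KXAH,Fli}. The closest results on general convex objectives that we know of are two. Celentano and Montanari \cite{CM} bound the error of convex estimators under i.i.d.\ priors by optimal transport. Traonmilin, Gribonval and Vaiter \cite{TGV} show that $\ell_1$ is optimal for plain sparsity under restricted isometry criteria. For general families, $O(k+\log|\F|)$ equations are known to suffice \cite{BD,BCDH}. Our counting argument is related to that of Barvinok and Samorodnitsky \cite{BS}, who compare $\log|\F|$ with the largest random weight of a member of $\F$.

Section~\ref{convex} treats convex programs and Section~\ref{iter} treats iterative decoders. Sections~\ref{disc} and~\ref{conc} compare the results with \cite{St13} and describe their limits.

\section{Arbitrary support information}\label{convex}

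Let $f:\R^n\to(-\infty,\infty]$ be a convex function that depends on neither $A$ nor $y$. Consider
\begin{equation}\label{prog}
\min f(z)\quad\text{subject to}\quad Az=y .
\end{equation}
Infinite values encode constraints. We assume no symmetry, separability or computability. We say that $f$ \emph{recovers} $x$ if $f(x)<\infty$ and $x$ is the unique solution of \eqref{prog} for $y=Ax$. Given $0<\pi_0\le1/2$, we say that $f$ \emph{serves} a set $S$ if each vector with support exactly $S$ is recovered with probability at least $\pi_0$.

\subsection{Performance analysis of \eqref{prog}}

We first show that $f$ does no better than a weighted $\ell_1$ program whose weights are chosen while the support is read from left to right. We then count the supports that such a program can handle.

Call weights $t_i(S)\ge0$, defined for all $S\subseteq[n]$, \emph{predictable} if $t_i(S)$ depends only on $S\cap\{1,\dots,i-1\}$. They define a box
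\[
B_S=\{v:\ v_i=t_i(S)\text{ for }i\in S,\ \ |v_i|\le t_i(S)\text{ for }i\notin S\}.
\]
The next proof tests $f$ on vectors with rapidly decreasing entries. A similar separation of scales turns Brenier's transport map into Knothe's \cite{CGS}.

\begin{lemma}\label{reduce}
Suppose that $f$ serves every member of a nonempty family $\F$ of $k$-sets. Delete the coordinates outside $\bigcup_{S\in\F}S$. After reordering the others, there are numbers $a_1\ge\dots\ge a_n\ge0$, at most $m$ of which vanish, and predictable weights $t_i(S)\le a_i$, with the following properties for each $S\in\F$.
\begin{enumerate}
\item $t_i(S)=a_i$ for all $i\le\min S$.
\item If $a_{\min S}>0$, the row space of $A$ meets $B_S$ with probability at least $\pi_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restricting $f$ to the remaining coordinates does not lower any success probability. The vectors with support in $\F$ now have convex hull $\R^n$. Hence $f$ is finite and continuous.

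Put $K_0=\{f\le f(0)+1\}$ and $K=\bigcap_\Sigma\Sigma K_0$, where $\Sigma$ ranges over the diagonal sign matrices. The origin is interior to $K$. So the polar set $D$ of $K$ is compact, convex and invariant under sign changes, and $K=\{z:\max_{v\in D}\langle v,z\rangle\le1\}$. Let $a_i=\max_{v\in D}v_i$ and sort these numbers.

Let $Z=\{i:a_i=0\}$. Then $\R^Z\subseteq K_0$. A finite convex function that is bounded above on a subspace is constant on each translate of it. If $|Z|>m$, then $\ker A$ meets $\R^Z$ nontrivially and \eqref{prog} never has a unique solution. Thus $|Z|\le m$.

Given $S$, start from $D_1=D$ and define
\[
t_i(S)=\max_{v\in D_i}v_i,\qquad
D_{i+1}=\begin{cases}\{v\in D_i:v_i=t_i(S)\},&i\in S,\\ D_i,&i\notin S.\end{cases}
\]
The set $D_i$ depends only on $S\cap\{1,\dots,i-1\}$ and is invariant under changing the sign of $v_i$. Hence the weights are predictable, $0\le t_i\le a_i$, property 1 holds, and $D_{n+1}\subseteq B_S$.

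Let $O$ be an open set containing $B_S$. We claim that for each $i\in S$ some vector $x^{(i)}$ with support $S\cap\{i,\dots,n\}$ has all maximizers of $\langle x^{(i)},\cdot\rangle$ over $D_i$ in $O$. For $i=\max S$ take $e_i$. Otherwise let $j$ be the next element of $S$, and let $v^\epsilon$ maximize $\langle e_i+\epsilon x^{(j)},\cdot\rangle$ over $D_i$. Every $v\in D_j$ has $v_i\ge v_i^\epsilon$, so $\langle x^{(j)},v^\epsilon\rangle\ge\langle x^{(j)},v\rangle$. As $\epsilon\downarrow0$, every limit point of the $v^\epsilon$ lies in $D_j$ and therefore maximizes $\langle x^{(j)},\cdot\rangle$ there. By compactness, $x^{(i)}=e_i+\epsilon x^{(j)}$ works for small $\epsilon$. This proves the claim.

Now let $S\in\F$ with $a_{\min S}>0$, and let $x=x^{(\min S)}$. By sign invariance $\max_{v\in D}\langle v,x\rangle>0$, and we rescale $x$ to make this maximum $1$. Then $x$ is a boundary point of $K$, so $f(\Sigma x)=f(0)+1$ for some $\Sigma$. Whenever $f$ recovers $\Sigma x$, the affine space $x+\ker(A\Sigma)$ meets $K$ only at $x$. Separation then gives $v\in D$ with $\langle v,x\rangle=1$ in the row space of $A\Sigma$. By the claim, $v\in O$.

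Since $A\Sigma$ has the law of $A$, the row space of $A$ meets $O$ with probability at least $\pi_0$. Shrinking $O$ to the compact set $B_S$ proves property 2.
\end{proof}

To turn property 2 into an inequality we use the following result. Here $g\sim\cN(0,I_n)$, $\Pi_C$ is the projection onto a closed convex cone $C$, and $\delta(C)=\E\|\Pi_Cg\|^2$. The polar cone satisfies $\delta(C^\circ)=n-\delta(C)=\E\dist^2(g,C)$.

\begin{theorem}[{\cite[Theorems 6.1 and 7.1]{ALMT}}]\label{kin}
Let $s\ge0$ and $\omega^2=\min\{\delta(C),\delta(C^\circ)\}$. A uniformly random subspace of codimension at least $\delta(C)+s$ contains a nonzero point of $C$ with probability at most $4\exp\big(-s^2/(8(\omega^2+s))\big)$.
\end{theorem}

For $\lambda>0$ put
\[
\Delta_\lambda(S)=\E\dist^2(g,\lambda B_S)
=\sum_{i\in S}\big(1+\lambda^2t_i(S)^2\big)+\sum_{i\notin S}\Gamma(\lambda t_i(S)).
\]
The best $\lambda$ depends on all of $S$, which would destroy predictability. The next lemma shows that a few values suffice, however large $n$ is. Its first step follows an argument of Foygel and Mackey \cite{FM}.

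\begin{lemma}\label{scale}
In the setting of Lemma~\ref{reduce}, let $M=\sqrt m+10+4\sqrt{\log(4/\pi_0)}$. There is a set $\Lambda$ of at most $M^5$ positive numbers such that each $S\in\F$ has $\Delta_\lambda(S)\le M^2$ for some $\lambda\in\Lambda$. In particular $k\le M^2$.
\end{lemma}

\begin{proof}
Note that $M\ge16$. If $a_{\min S}=0$, then $t_i(S)=a_i$ for all $i$, and $\Delta_\lambda(S)\to|Z|\le m$ as $\lambda\to\infty$. One large $\lambda$ handles all such $S$. Assume now that $a:=a_{\min S}>0$.

\emph{An interval of good scales.} Let $C$ be the cone generated by $B_S$, which is closed, and let $d=\E\dist^2(g,C)$. If $d>m$, apply Theorem~\ref{kin} to the row space with $s=d-m$. It gives $\pi_0\le4\exp(-(d-m)^2/(16d))$. So in all cases $\sqrt d\le M-10$.

Let $T=(\sum_{i\in S}t_i(S)^2)^{1/2}$ and define $\hat\lambda\ge0$ by $\Pi_Cg\in\hat\lambda B_S$. Then $T\hat\lambda=\|(\Pi_Cg)_S\|$. Let $\ell$ be its mean, and take any $\lambda$ with $T\lambda\in[\ell+2,\ell+3]$. The three functions $T\hat\lambda$, $\dist(g,C)$ and $\dist(g,\lambda B_S)$ are $1$-Lipschitz in $g$, so their variances are at most $1$. By Chebyshev's inequality, some $g$ puts all three within $2$ of their means.

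For this $g$ we have $0\le T(\lambda-\hat\lambda)\le5$. Replacing the $S$-coordinates of $\Pi_Cg$ by $\lambda t_i(S)$ gives a point of $\lambda B_S$. Hence $\dist(g,\lambda B_S)\le\dist(g,C)+5$. It follows that $\E\dist(g,\lambda B_S)\le\sqrt d+9$, and so $\Delta_\lambda(S)\le M^2$.

\emph{Counting scales.} Since $\Delta_\lambda(S)\ge k+\lambda^2T^2$, we have $k\le M^2$ and $\ell+3\le M$. The interval therefore contains an integer power $\lambda$ of $1+1/M$. From $a\le T\le\sqrt k\,a$ we get $\lambda a\in[1/M,M]$.

Let $J=\lceil7M^2\rceil$. Each index $j$ with $\lambda a_j\le1$ contributes at least $\Gamma(1)>1/7$ to $\Delta_\lambda(S)$, so there are fewer than $J$ such indices. Hence some $j>n-J$ has $\lambda a_j\in[1/M,M]$. Indeed, if $\min S>n-J$, take $j=\min S$. Otherwise $j=n-J+1$ satisfies $1<\lambda a_j\le\lambda a$.

Each $j$ admits at most $1+4M\log M$ such powers. The number of scales needed is thus at most $1+J(1+4M\log M)\le M^5$.
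\end{proof}

We also need to compare the Donoho--Tanner function with the entropy.

\begin{lemma}\label{tangent}
For each $p_0\in(0,1)$ there are $\mu\in(0,2)$ and $b\in\R$ such that
\[
\psi(p)\ge\mu h(p)+bp\qquad(0\le p\le1),
\]
with equality exactly at $p=0$ and $p=p_0$.
\end{lemma}

\begin{proof}
We first show that $r=\psi''/h''$ is strictly decreasing in $p$, with values in $(0,2)$.

Let $\phi$ be the standard normal density at $\tau$, $Q=P(|g|>\tau)$ and $u=\E(|g|-\tau)_+$. Then $\Gamma'=-2u$, $u'=-Q$ and $u+\tau Q=2\phi$. The minimizer in the definition of $\psi(p)$ satisfies $p=u/(u+\tau)$, which decreases from $1$ to $0$ as $\tau$ increases. We have $\psi'(p)=1+\tau^2-\Gamma$ and $h'(p)=\log(\tau/u)$. Differentiating both in $\tau$ gives
\[
r=\frac{\tau u(\tau+u)}{\phi}=2\tau(\tau+u)I_1,\qquad
I_j=\int_0^\infty t^je^{-\tau t-t^2/2}\,dt .
\]
Put $\varrho_j=I_j/I_{j-1}$. Using $\tau+u=\tau(1-Q)+2\phi$ and $1-Q\ge2\tau\phi$, we obtain
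\[
\frac{d\log r}{d\tau}=\frac1\tau+\frac{1-Q}{\tau+u}-\varrho_2
\ \ge\ \frac1\tau+\frac{\tau}{1+\tau^2}-\varrho_2
=\frac{2}{\tau+\tau/(1+2\tau^2)}-\varrho_2 .
\]
Integration by parts gives $\varrho_j(\tau+\varrho_{j+1})=j$, and Cauchy--Schwarz gives $\varrho_j\le\varrho_{j+1}$. Hence $\varrho_4\le2$ and
\[
\varrho_3\ge\frac3{\tau+2}>\frac{\tau}{1+2\tau^2}.
\]
As $\varrho_2=2/(\tau+\varrho_3)$, the derivative is positive. Finally $\tau^2I_1\to1$, so $r\to2$ as $\tau\to\infty$. This proves the assertion about $r$.

Choose $\mu,b$ so that $G=\psi-\mu h-bp$ has $G(p_0)=G'(p_0)=0$. This is possible because $h(p_0)-p_0h'(p_0)=-\log(1-p_0)\ne0$. The function $G$ is continuous on $[0,1]$ and $G(0)=0$. Rolle's theorem, used twice, gives $p_1<p_0$ with $G''(p_1)=0$. Thus $\mu=r(p_1)\in(0,2)$.

Since $G''=(r-\mu)h''$, the function $G$ is strictly concave on $[0,p_1]$ and strictly convex on $[p_1,1]$. On the second interval it is positive except at $p_0$. Concavity then makes it positive on $(0,p_1]$.
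\end{proof}

The three lemmas combine into the main result.

\begin{theorem}[Plain sparsity is extremal]\label{main}
Let $N>k\ge1$ be integers, and let $n\ge N$ be arbitrary.

1) If a convex function serves at least $\binom Nk$ sets of size $k$, then
\[
\sqrt m\ \ge\ \sqrt{N\psi(k/N)}-12-4\sqrt{\log(4/\pi_0)} .
\]

2) If $\sqrt m\ge\sqrt{N\psi(k/N)}+t$ with $t\ge0$, then $\ell_1$ minimization restricted to $N$ given coordinates recovers each $k$-sparse vector on these coordinates with probability at least $1-4e^{-t^2/8}$.
\end{theorem}

\begin{proof}
1) Let $\F$ be the served family, and take $\mu,b$ from Lemma~\ref{tangent} with $p_0=k/N$. We have $\log(e^{-w_1}+e^{-w_0})=\max_p\{h(p)-pw_1-(1-p)w_0\}$. So the lemma and the definition of $\psi$ imply
\[
e^{-(1+\tau^2-b)/\mu}+e^{-\Gamma(\tau)/\mu}\le1\qquad\text{for all }\tau\ge0 .
\]
Fix $\lambda$. Sum over the membership of $n$ in $S$, then over that of $n-1$, and so on. Because the weights are predictable, this yields the Kraft-type inequality
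\[
\sum_{S\subseteq[n]}\exp\Big(-\frac{\Delta_\lambda(S)-b|S|}{\mu}\Big)\le1 .
\]
By Lemma~\ref{scale}, $|\F|\le M^5\exp((M^2-bk)/\mu)$. On the other hand,
\[
|\F|\ge\binom Nk\ge\frac{e^{Nh(p_0)}}{\sqrt{8k}}\ge\frac{e^{Nh(p_0)}}{3M}.
\]
Since $\mu<2$ and $M\ge16$, we conclude that
\[
N\psi(p_0)=\mu Nh(p_0)+bk\le M^2+2\log(3M^6)\le(M+2)^2 .
\]

2) This part is standard. We may assume $m<N$. The closed descent cone of the $\ell_1$ norm in $\R^N$ is polar to the cone generated by the box with unit weights. Hence it has $\delta\le N\psi(k/N)$. Apply Theorem~\ref{kin} to the null space with $s=m-\delta\ge t\sqrt m$.
\end{proof}

Taking $\pi_0=1/2$ gives \eqref{KK}.

\subsection{The optimal feedback}

Suppose that a helper sees the support and sends one of $e^{Rn}$ messages. Each message selects a convex objective. A scheme of \emph{rate} $R$ is thus a list of at most $e^{Rn}$ convex functions, fixed independently of $A$. One simple scheme names a set $\kappa$ containing the support and solves
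\begin{equation}\label{super}
\min\|z\|_1\quad\text{subject to}\quad Az=y,\qquad z_i=0\ \ (i\notin\kappa).
\end{equation}

\begin{theorem}[Optimal support feedback]\label{feedback}
Consider the linear regime with $0\le R<h(\beta)$. Let $c\in(\beta,1]$ solve $c\,h(\beta/c)=h(\beta)-R$, and put $\alpha_*=c\,\psi(\beta/c)$.

1) If $\alpha>\alpha_*$, then for large $n$ there is a list of at most $e^{Rn}$ sets $\kappa$ such that every $k$-set lies in one of them. For each listed $\kappa$, each $k$-set in $\kappa$ and each sign pattern, \eqref{super} recovers all the corresponding vectors with overwhelming probability.

2) If $\alpha<\alpha_*$, then for every scheme of rate $R$ the following holds for all but an exponentially small fraction of the $k$-sets $S$. For each $f$ in the list, there is a vector with support $S$ on which \eqref{prog} fails with overwhelming probability.
\end{theorem}

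\begin{proof}
The function $c\,h(\beta/c)$ increases strictly from $0$ to $h(\beta)$, and $c\,\psi(\beta/c)$ is continuous.

1) If $R=0$, take $\kappa=[n]$. Otherwise choose $c'\in(c,1)$ with $\alpha>c'\psi(\beta/c')$, and let $N=\lfloor c'n\rfloor$. Draw $\lceil n\binom nk/\binom Nk\rceil\le e^{Rn}$ independent uniform $N$-sets. A given $k$-set lies in none of them with probability at most $e^{-n}$, so some outcome covers all $k$-sets. Now apply Theorem~\ref{DT} to the columns in $\kappa$.

2) Choose $c'\in(\beta,c)$ with $\alpha<c'\psi(\beta/c')$, and let $N=\lfloor c'n\rfloor$. Take $\pi_0=e^{-\gamma n}$ with $\gamma>0$ small. By Theorem~\ref{main}, each $f$ serves fewer than $\binom Nk$ sets. The whole list serves at most $e^{Rn}\binom Nk=e^{-\Omega(n)}\binom nk$ of them.
\end{proof}

In the notation of \cite{St13}, the result reads as follows.

\medskip
\noindent{\bf Characterization of the best convex performance at feedback rate $R$:}
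\[
\boxed{\begin{gathered}
(c-\beta)\frac{\sqrt{2/\pi}\,e^{-\left(\erfinv\frac{c-\alpha_*}{c-\beta}\right)^2}}{\alpha_*}
=\sqrt2\,\erfinv\frac{c-\alpha_*}{c-\beta},\\[3pt]
c\,h(\beta/c)=h(\beta)-R .
\end{gathered}}
\]

\section{Iterative decoders}\label{iter}

We now drop convexity. Rescale $A$ to have $\cN(0,1/m)$ entries, and let
\[
y=Ax+\nu\|x\|e,\qquad e\sim\cN(0,I_m/m),
\]
with $e$ independent of $A$ and $\nu>0$ small. A \emph{$q$-product decoder} receives $y$ and adaptively requests at most $q$ products $Av$ or $A^Tu$. It has no other access to $A$. It knows $\F$ and $\nu$, may be randomized, and may perform any measurable computation. Thresholding, greedy and message passing iterations are of this form. We include noise because otherwise $k+1$ rows and an exhaustive search would determine $x$.

Write $L=\log|\F|$. For plain sparsity with $k\ll n$, the value $2L\approx2k\log(n/k)$ is familiar from $\ell_1$ minimization \cite{DT} and message passing \cite{Tak}. Lower bounds for first-order methods under i.i.d.\ priors appear in \cite{CMW}. The point here is that the same value governs every family.

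\subsection{Performance analysis of $q$-product decoders}

We begin with the usual Gaussian conditioning argument \cite{BM}. Let $V\subseteq\R^n$ and $U\subseteq\R^m$ be the spans of the right and left queries made so far, and let $P_V,P_U$ be the orthogonal projections onto them.

\begin{lemma}\label{cond}
Fix a unit vector $x$. Put $x_\perp=P_{V^\perp}x$, $\rho^2=\|x_\perp\|^2+\nu^2$ and $r=P_{U^\perp}(y-AP_Vx)$. Given the past, for unit vectors $v\perp V$ and $u\perp U$,
\begin{align}
P_{U^\perp}Av&\sim\cN\Big(\frac{\langle v,x\rangle}{\rho^2}\,r,\ \frac1m\Big(1-\frac{\langle v,x\rangle^2}{\rho^2}\Big)P_{U^\perp}\Big),\label{right}\\
P_{V^\perp}A^Tu&\sim\cN\Big(\frac{\langle u,r\rangle}{\rho^2}\,x_\perp,\ \frac1m\Big(P_{V^\perp}-\frac{x_\perp x_\perp^T}{\rho^2}\Big)\Big).\label{left}
\end{align}
The remaining parts $P_UAv$ and $P_VA^Tu$ are determined by the past.
\end{lemma}

\begin{proof}
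Let $\tilde A=[A\ \ e]$ and $\tilde x=(x_\perp,\nu)$, and regard $V$ as a subspace of $\R^{n+1}$. Given $x$, knowing the past amounts to knowing $\tilde A$ on $V+\R\tilde x$ and $\tilde A^T$ on $U$. By induction on the queries, the complementary block of $\tilde A$ is a fresh Gaussian matrix. Thus $P_{U^\perp}\tilde AP_{V^\perp}$ equals $r\tilde x^T/\rho^2$ plus this block. Both formulas follow.
\end{proof}

Next we construct a hard random signal on an arbitrary family. The magnitudes must be adapted to the family, and a Gaussian vector does this for us.

\begin{lemma}\label{prior}
There is an absolute constant $c_0>0$ with the following property. Let $\epsilon,\theta\in(0,1/2)$, and suppose that $L/k$ is large enough in terms of $\epsilon,\theta$. Put $s=(2-\epsilon/2)L$. There is a random unit vector $x$ with support in $\F$ such that every unit vector $v$ computed from $Y=x+\cN(0,I_n/s)$ satisfies
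\[
P(\langle v,x\rangle\ge\theta/2)\le e^{-c_0\epsilon^2\theta^2L}.
\]
\end{lemma}

\begin{proof}
\emph{The signal.} Let $\gamma_i$ be independent standard logistic variables. Barvinok and Samorodnitsky \cite{BS} showed that $\E\max_{S\in\F}\sum_{i\in S}\gamma_i\ge\log|\F|$. (Split $\F$ according to whether $n\in S$, and use induction, Jensen's inequality and $\E\max(a,b+\gamma_n)=\log(e^a+e^b)$.)

Let $g\sim\cN(0,I_n)$. For each $\zeta>0$, $\gamma_i$ is stochastically dominated by $(1+\zeta)g_i^2/2+C_\zeta$. Therefore $\E\max_S\|g_S\|^2\ge2(L-C_\zeta k)/(1+\zeta)$. Also $\max_S\|g_S\|$ has variance at most $1$. So the event $\max_S\|g_S\|^2\ge2(1-\epsilon/12)L$ has probability at least $1/2$.

Condition on this event, let $S$ be the maximizer, and put $x=g_S/\|g_S\|$. For each fixed $k$-set $S'$,
\begin{equation}\label{spread}
\E\,e^{(1-\epsilon/8)L\|x_{S'}\|^2}\le2\,\E\,e^{(1-\epsilon/24)\|g_{S'}\|^2/2}=2(24/\epsilon)^{k/2},
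\end{equation}
where $g$ is unconditioned in the second expectation.

\emph{The estimate.} We use a conditional second moment, as in \cite{NZ}. We may take $v=v(Y)$ deterministic. Let $\eta=\epsilon\theta/128$ and $E_x=\{\|Y_S-x\|\le\eta\}$. This event fails with probability at most $e^{-\eta^2s/8}$. Put
\[
\Lambda_x=e^{s\langle Y,x\rangle-s/2}\,1_{E_x},\qquad
W(Y)=\E_x\big[\Lambda_x1\{\langle v,x\rangle\ge\theta/2\}\big].
\]
It remains to bound $\E_0W$, where $\E_0$ refers to $Y\sim\cN(0,I_n/s)$.

Two independent samples from any law on unit vectors with $\langle v,x\rangle\ge\theta/2$ have mean inner product at least $\theta^2/4$. So their inner product is at least $\theta^2/8$ with probability at least $\theta^2/8$. For an independent copy $x'$ of $x$, with support $S'$, this gives
\[
\E_0W^2\le8\theta^{-2}\,\E_{x,x'}\big[1\{\langle x,x'\rangle\ge\theta^2/8\}\ \E_0\Lambda_x\Lambda_{x'}\big].
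\]
Let $I=S\cap S'$ and $a=\|x_{S'}\|$. A pair contributes only if $E_x\cap E_{x'}\ne\emptyset$. Then $\|x'_I\|\le a+2\eta$, so $a(a+2\eta)\ge\theta^2/8$ and $a\ge\theta/4$.

To bound $\E_0\Lambda_x\Lambda_{x'}$, use $\Lambda_x$ to shift the mean of $Y$ to $x$, and drop the indicator of $E_{x'}$. The factors of $\Lambda_{x'}$ on $S'\setminus S$ integrate to $1$. On $E_x$, the product of its factors on $I$ is at most $e^{s\|Y_I\|^2/2}\le e^{s(a+\eta)^2/2}$. Since $\eta\le\epsilon a/32$,
\[
\E_0\Lambda_x\Lambda_{x'}\le e^{(1-\epsilon/6)La^2}\le e^{-\epsilon\theta^2L/384}\,e^{(1-\epsilon/8)La^2}.
\]
By \eqref{spread}, $(\E_0W)^2\le16\theta^{-2}(24/\epsilon)^{k/2}e^{-\epsilon\theta^2L/384}$. This proves the lemma.
\end{proof}

\begin{theorem}[Two equations per nat]\label{query}
For each $\epsilon\in(0,1/2)$ there are $c_\epsilon\in(0,1)$ and $C_\epsilon<\infty$ such that the following holds. Let $\F$ be any family of $k$-sets with $L=\log|\F|\ge C_\epsilon k$, and let $0<\nu\le c_\epsilon$.

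1) If $m\ge(2+\epsilon)L$, some decoder with at most $C_\epsilon k$ products satisfies $P(\|\hat x-x\|\le\epsilon\|x\|)\ge1-\epsilon$ for each $x$ with support in $\F$.

2) If $m\le(2-\epsilon)L$ and $1\le q\le c_\epsilon L/\log(1/\nu)$, then for each $q$-product decoder there is an $x$ with support in $\F$ such that $P(\|\hat x-x\|\le(1-\epsilon)\|x\|)\le\epsilon$.
\end{theorem}

\begin{proof}[Proof of 1)]
Put $\delta=\epsilon/12$, so that $\sqrt{2L/m}\le1-2\delta$. Let $\rho_0=\epsilon\delta/10$ and $J=\lceil72\delta^{-2}\log(1/\rho_0)\rceil$, and require $\nu\le\delta\rho_0/32$.

Start with $T=\emptyset$. In each of $J$ rounds, let $U$ be the span of $y$ and the columns $A_T$. Extend the current orthonormal basis to a basis of $U$ and query $A^T$ on the new vectors. Choose $S'\in\F$ maximizing $\|P_UA_{S'\setminus T}\|$, add $S'$ to $T$, and query the new columns. At the end, output a minimizer of $\|y-Az\|$ among the vectors supported in $T\cap S'$ for some $S'\in\F$. This uses at most $2Jk+1$ products.

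Let $x$ have support $S\in\F$ and, by scaling, norm $1$. By \eqref{left}, the answer to each left query, restricted to the complement of the current $T$, is a multiple of $x$ plus a fresh $\cN(0,I/m)$ vector. Let $\bar U$ be the basis matrix of $U$. Since $T$ only grows, at every stage
\[
A_{T^c}^T\bar U=x_{T^c}\lambda^T+G_{T^c}
\]
for some vector $\lambda$. Here $G$ consists of the first columns of one $n\times(Jk+1)$ matrix with independent $\cN(0,1/m)$ entries, and $G_{T^c}$ denotes its rows outside $T$.

The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ except with probability $2e^{-t^2/2}$ \cite{DS}. Take a union bound over $\F$. If $L/k$ is large, then with probability at least $1-\epsilon$,
\[
\|G_{S'}\|\le1-\delta\quad\text{and}\quad\sigma_{\min}(A_{S\cup S'})\ge\delta\qquad\text{for all }S'\in\F,
\]
the singular values of $A_S$ are within $\delta/8$ of $1$, and $\|e\|\le2$.

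Write $w=x_{T^c}$ and suppose that $\|w\|\ge\rho_0$. Since $Aw+\nu e\in U$, we have $\|P_UAw\|\ge(1-\delta/2)\|w\|$. The chosen $S'$ therefore satisfies $1-\delta/2\le\|w_{S'}\|\|\lambda\|+1-\delta$. Also $\|w\|\|\lambda\|\le\|A_S\|+\|G_S\|\le3$. Thus $\|w_{S'}\|\ge\delta\|w\|/6$.

After $J$ rounds, then, $\|w\|\le\rho_0$. Comparing the output with the candidate $x_T$ gives $\|A(\hat x-x)\|\le2\rho_0+4\nu\le3\rho_0$. Hence $\|\hat x-x\|\le3\rho_0/\delta\le\epsilon$.
\end{proof}

\begin{proof}[Proof of 2)]
A decoder can ignore rows, so assume $m=\lfloor(2-\epsilon)L\rfloor$. Let $\theta$ be small in terms of $\epsilon$, with $\theta^2\le\epsilon/4$, and require $c_\epsilon\le\theta/5$. Draw $x$ from Lemma~\ref{prior}. It suffices to bound the average success probability of a deterministic decoder.

\emph{Normal form.} Treat $\hat x$ as a last right query and orthonormalize the queries on each side. Begin with the left query $y/\|y\|$. After the $j$th right query $v_j$, with $\xi_j=P_{U^\perp}Av_j$, insert the left query $\xi_j/\|\xi_j\|$. There are now at most $q'=5q$ queries.

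Put $c_j=\langle v_j,x\rangle$. In Lemma~\ref{cond}, $r=y$ at the first query and $r=-c_j\xi_j$ at the query inserted after $v_j$. At all other queries $r=0$.

Stop the run just before the first right query that would make $\sum c_j^2>\theta^2$. Let $E$ be the event that the run stops and $\|P_{V'}x\|>\theta$, where $V'$ is spanned by $V$ and the pending query. Success implies $E$, because $1-(1-\epsilon)^2>\theta^2$.

Before each right query is answered, append an announcement to the record. It is either ``stop'' or the number $\tilde c_j$ obtained by rounding $c_j$ towards zero to a multiple of $\theta^2/\sqrt{q'}$. The announcements are specified by a \emph{word}, which consists of a lattice point in the ball of radius $\theta$ in $\R^{q'}$ and a stopping index. By volume there are at most $(q'+1)(7/\theta)^{q'}$ words. Let $\mathbb P$ be the joint law of $x$ and this record.

\emph{A comparison law.} Define $\mathbb Q$ by drawing $x$, $y\sim\cN(0,(1+\nu^2)I/m)$ and a uniform word independently. The announcements follow the word. Replace \eqref{right} by $\cN(0,P_{U^\perp}/m)$ and \eqref{left} by $\cN(\lambda x_\perp,P_{V^\perp}/m)$. Here $\lambda=1$ at the first query, $\lambda=-\tilde c_j$ at the query inserted after $v_j$, and $\lambda=0$ otherwise.

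Given the word, this run sees $x$ only through independent Gaussian observations of total precision $m(1+\sum\tilde c_j^2)\le s$. It can therefore be simulated from $Y$. Lemma~\ref{prior} and a $1/2$-net of the unit sphere of $V'$ give, for small $c_\epsilon$,
\begin{equation}\label{QE}
\mathbb Q(E)\le5^{q'}e^{-c_0\epsilon^2\theta^2L}\le e^{-c_0\epsilon^2\theta^2L/2}.
\end{equation}

\emph{Relative entropy.} We bound $\mathrm{KL}(\mathbb P\|\mathbb Q)$ by the chain rule. Before stopping, $|\rho^2-1|\le\theta^2$. Also $q'/m\le\theta$ and $m\ge\theta^{-2}$. All implied constants below are absolute.
\begin{itemize}
\item The announcements contribute at most the logarithm of the number of words.
\item The $j$th right answer has mean zero under both laws and variance ratio $1-c_j^2/\rho^2$. It contributes $O(mc_j^4)$, and these terms sum to $O(m\theta^4)$.
\item The covariances of a left answer differ in one direction, by the ratio $\nu^2/\rho^2$. This contributes at most $\log(2/\nu)$ per answer.
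\item The mean of the first left answer contributes $\frac m2\E(\|y\|/(1+\nu^2)-1)^2=O(1+m\theta^4)$.
\item The mean of the answer inserted after $v_j$ contributes at most $\frac m2\E(c_j\|\xi_j\|/\rho^2-\tilde c_j)^2$. Given the past before $\xi_j$, we have $\E(\|\xi_j\|/\rho^2-1)^2=O(\theta^2)$. As $\sum c_j^2\le\theta^2$ and $\sum(c_j-\tilde c_j)^2\le\theta^4$, these terms sum to $O(m\theta^4)$.
\end{itemize}
Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)=O\big(\theta^4m+q'\log(1/(\theta\nu))\big)=O((\theta^4+c_\epsilon)L)$. By data processing and \eqref{QE},
\[
\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}
=O\Big(\frac{\theta^2}{\epsilon^2}+\frac{c_\epsilon+1/L}{\epsilon^2\theta^2}\Big).
\]
Choose $\theta$, then $c_\epsilon$, then $C_\epsilon$ to make this at most $\epsilon$.
\end{proof}

For fixed $\nu\le c_\epsilon$ and large $L/k$, the decoder of part 1) belongs to the class of part 2). It makes few products, but its searches over $\F$ need not be fast.

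\section{Discussion}\label{disc}

We first compare Theorem~\ref{feedback} with \cite{St13}. Suppose that a fraction $\eta\in(0,1)$ of the support is revealed, and put $\beta'=(1-\eta)\beta/(1-\eta\beta)$. The threshold found in \cite{St13} can be written as
\[
\alpha_\eta=\eta\beta+(1-\eta\beta)\psi(\beta').
\]
A revealed set lies in $\binom{n-\eta k}{k-\eta k}$ supports. So even with the best encoding, this feedback has rate at least $R_\eta=h(\beta)-(1-\eta\beta)h(\beta')$. Apply Lemma~\ref{tangent} with $p_0=\beta/c$ at the points $1$ and $\beta'$. It gives $\alpha_\eta>\alpha_*$ for $R=R_\eta$. Per bit, revealing zeros is strictly better than revealing nonzeros.

For example, take $\beta=0.1$ and $\eta=1/2$, so that $R_\eta\approx0.129$. The threshold is about $0.329$ without feedback, $0.251$ with half the support known, and $0.209$ with the optimal feedback. The optimal set $\kappa$ is a hidden support in the sense of \cite{St13}, but it contains the whole support and has about $3.1k$ elements.

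As $N/k\to\infty$, we have $N\psi(k/N)\sim2\log\binom Nk$ \cite{DT}, so the bounds of Theorems~\ref{main} and~\ref{query} agree. Support feedback of $B$ nats leaves some family of at least $e^{-B}\binom nk$ supports. As long as $\log\binom nk-B\gg k$, each nat therefore saves at most two equations, to leading order, for the decoders of Theorem~\ref{query}. This includes decoders that estimate the support themselves and reuse the estimate, within the product budget.

Question 1 of \cite{St13} asks for a polynomial algorithm beyond the curve of Theorem~\ref{DT}. The case $R=0$ of Theorem~\ref{feedback} shows that no fixed convex objective can provide one, whatever its complexity.

Three restrictions should be kept in mind.
\begin{enumerate}
\item The helper sees only the support. We prove nothing about external feedback that depends on $A$, on the signs or on the magnitudes.
\item As with the weak threshold, the guarantees must hold for all magnitudes. The vectors in Lemma~\ref{reduce} may have a very large dynamic range, and narrower signal classes can be easier.
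\item In the linear regime our optimality statement concerns single convex programs. Nonconvex message passing \cite{DJM} and, for suitable signals, reweighting \cite{KXAH2} can improve on $\psi$ there. Theorem~\ref{query} limits such gains only when $L\gg k$, and it is not a lower bound for all polynomial algorithms.
\end{enumerate}

\section{Conclusion}\label{conc}

For fixed convex objectives and Gaussian equations, the Donoho--Tanner curve bounds every sparsity model through the number of its supports alone. This identifies the best support feedback at each rate in the linear regime. When $\log|\F|\gg k$, the same count gives the threshold of decoders that make few products under small noise. The optimal tradeoff for nonconvex decoders in the linear regime is not determined here.

\end{document}
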